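\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,geometry,hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\vB}{v^{\mathrm{B}}}

\title{Dividend barriers can lose almost all the value under nearly critical self-exciting claims}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the cost of using barrier strategies in the dividend and capital-injection problem of Aubert, Chevalier and Ly Vath, which has Hawkes claim arrivals and optional bankruptcy. With discount rate $\rho$ and initial intensity $y$, paying out everything and closing at the first claim earns at least the fraction $\rho/(\rho+y)$ of the optimal value. We show that, in the worst case, barriers improve this guarantee by at most a constant factor. For any claim law with finite mean, any injection cost $\delta>1$ and any positive safety loading, we construct subcritical portfolios whose branching ratio tends to one. At suitable initial states with zero capital, their optimal value tends to infinity while the best barrier value stays bounded. The barrier may be any Borel function of time and current intensity, may be randomised, and may be tuned to the initial state. In the same portfolios, barriers lose a fixed fraction of the value from zero capital and baseline intensity. The constants are not explicit.
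\end{abstract}

\section{Introduction}

Since de Finetti \cite{DF}, the standard answer to the question of when an insurer should pay dividends has been a barrier: keep the surplus up to a target and distribute the excess. When the risk varies over time, it is natural to keep this rule and let the target follow the current risk. This paper asks how much such a rule can lose when claims are self-exciting.

In the Cramér--Lundberg model, a barrier is optimal for exponential claims (Gerber \cite{Ge}) and, more generally, for completely monotone claim densities (Loeffen \cite{Lo}). Azcue and Muler \cite{AM} showed that other claim laws can require several bands, but Cohen and Young \cite{CY} proved that a barrier is asymptotically optimal in the classical diffusion scaling. Barriers are also optimal when capital injections are compulsory (Kulenko and Schmidli \cite{KS}) and, for exponential claims, when they are optional (Avram, Goreac, Li and Wu \cite{AGLW}). Recent work extends this picture to moving barriers. Miao \cite{Mi} proves that a barrier depending on time and claim age is optimal in renewal models with exponential claims. Noba \cite{No} proves the optimality of state-dependent barriers for Markov additive processes with compulsory injections and periodic dividends.

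A changing environment can also make it optimal to liquidate a small reserve and keep a larger one. This effect was found by Jiang and Pistorius \cite{JP} under regime switching. Reppen, Rochet and Soner \cite{RRS} observe it numerically under random profitability, with and without equity issuance, and prove it in a deterministic model. Albrecher, Azcue and Muler \cite{AAM} compute band strategies for shot-noise intensities. For Hawkes arrivals, Chen and Bian \cite{CB} study dividends without injections. Aubert, Chevalier and Ly Vath \cite{ACL} introduce the problem with optional injections that we consider here. Some of their finite-difference policies display a liquidation band. Their learning algorithms nevertheless search over intensity-dependent barriers, and match the finite-difference value in their benchmark.

We show that this agreement cannot be turned into a general guarantee. Fix a claim law with finite mean, an injection cost $\delta>1$, a discount rate $\rho>0$ and a positive safety loading. We consider portfolios with mean intensity $n^2$ whose branching ratio is below one by an amount of order $1/n$, which is the nearly unstable regime of Jaisson and Rosenbaum \cite{JR}. Let $v(x,y)$ be the optimal value from capital $x$ and intensity $y$, and let $\vB(x,y)$ be the best value among barriers depending on time and intensity. Theorem~\ref{THM:main} gives constants $\kappa,C>0$ such that, for large $n$,
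\[
v(0,y)\ge \kappa n^2\qquad\text{and}\qquad \vB(0,y)\le C
\]
on an interval of intensities of length $\kappa n^2$. On this interval the ratio $\vB/v$ has the same order as its trivial lower bound $\rho/(\rho+y)$. We know of no earlier result, in this model or those above, in which the best state-dependent barrier for a given initial state earns a vanishing fraction of the value. The result covers exponential claims and costs $\delta$ arbitrarily close to one.

The underlying effect is the liquidation band seen in \cite{JP,RRS,ACL}. Our proof has two parts. We first show that missing this band costs a fixed fraction of the value, uniformly over all barriers. This loss then lowers the highest intensity at which shareholders are willing to finance the firm. Between the two thresholds, the firm is worth rescuing under optimal management and almost worthless under a barrier.

Section~\ref{SEC:model} describes the model and the portfolios. Section~\ref{SEC:analysis} analyses the rescaled value function. Section~\ref{SEC:failure} proves the uniform loss and the main theorem.

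\section{Modelling the portfolio and barrier strategies}\label{SEC:model}

\subsection{Controlled surplus and objective function}

Claims arrive according to a counting process $N$ with intensity
\[
d\lambda_t=a(b-\lambda_t)\,dt+\eta\,dN_t,\qquad \lambda_0=y\ge b .
\]
The claim sizes $Y_k$ are positive, i.i.d.\ and independent of $N$. They have finite mean, and we choose the monetary unit so that $\E[Y_1]=1$. Write $S_t=\sum_{k\le N_t}Y_k$. The filtration is the usual augmentation of the one generated by $S$. Premiums arrive at rate $c>0$, the discount rate is $\rho>0$, and a unit of injected capital costs $\delta>1$.

\begin{Definition}[Admissible strategies]
A strategy from $x\ge0$ is a triple $\alpha=(Z,K,T)$. The dividends $Z$ and injections $K$ are adapted, càdlàg, non-decreasing and null at $0^-$. The closing time $T$ is a stopping time. We require $\E\int_{[0,T)}e^{-\rho t}dK_t<\infty$ and
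\[
X_t:=x+ct-S_t-Z_t+K_t\ge0\quad\text{for }t<T .
\]
The reward and the value function are
\[
J_\alpha(x,y)=\E\int_{[0,T)}e^{-\rho t}(dZ_t-\delta\,dK_t),\qquad v(x,y)=\sup_\alpha J_\alpha(x,y).
\]
\end{Definition}

This is the problem of \cite{ACL}, written with the right-continuous version of $K$. There, $T$ is the ruin time. Allowing earlier closure does not change $v$, because closure pays nothing and is therefore equivalent to remaining inactive until ruin.

\subsection{Barrier strategies}

\begin{Definition}[Barrier strategies]
Let $B:[0,\infty)\times[b,\infty)\to[0,\infty]$ be Borel. Capital is injected only to return a negative surplus to zero, and dividends are the minimal payments that keep $X_t\le B(t,\lambda_t)$. Precisely, let $s$ be zero or a claim time, and let $\hat x$ be the surplus once the claim and any injection are settled. Until the next claim,
\[
X_t=\min\Big\{\hat x+c(t-s),\ \lim_{t'\downarrow t}\ \inf_{s\le u\le t'}\big(B(u,\lambda_u)+c(t-u)\big)\Big\}.
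\]
This defines $X,Z,K$ on $[0,\infty)$. A barrier strategy is $(Z,K,T)$, where $T$ is any stopping time. We denote by $\vB(x,y)$ the supremum of $J_\alpha(x,y)$ over barrier strategies.
\end{Definition}

The infima are measurable by the projection theorem. The following properties are immediate.
\begin{itemize}
\item[(B1)] $0\le X_t\le B(t,\lambda_t)$, and $X_t+Z_t-ct$ is non-increasing.
\item[(B2)] Injections occur only at claims, do not exceed the claim, and leave $X_t=0$.
\item[(B3)] On an open time interval where $B(t,\lambda_t)\ge\xi$, the measure $dZ$ does not charge $\{t:X_t<\xi\}$.
\end{itemize}

\begin{Remark}
The two-barrier rule of \cite[Section 5.3]{ACL}, run in continuous time, corresponds to $B(t,y)=x^\star(y)$, with $T$ the first claim that takes the surplus below the injection threshold $\kappa^\star(\lambda_T)$. Independent randomisation increases neither $v$ nor $\vB$, as one sees by conditioning on the added noise. In particular, our upper bounds cover barriers that are resampled over time with independent noise.
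\end{Remark}

\begin{Proposition}[Elementary guarantee]\label{PROP:trivial}
For $x\ge0$ and $y\ge b$,
\[
x+\frac{c}{\rho+y}\le \vB(x,y)\le v(x,y)\le x+\frac c\rho,
\qquad\text{and hence}\qquad \frac{\vB(x,y)}{v(x,y)}\ge\frac{\rho}{\rho+y}.
\]
\end{Proposition}

\begin{proof}
Take $B=0$ and close at the first claim. The intensity is at most $y$ until then, which gives the lower bound. The upper bound, noted in \cite{ACL}, follows by integrating $e^{-\rho t}X_t$ by parts.
\end{proof}

\subsection{Nearly critical portfolios}

Fix the claim law, $\rho>0$, $\delta>1$, and two constants $\gamma>1$ and $\sigma>0$. The $n$-th portfolio has parameters
\begin{equation}\label{EQ:family}
\eta=\sigma n,\qquad a=\sigma n+1,\qquad b=n^2/a,\qquad c=\gamma n^2 .
\end{equation}
Its branching ratio is $\eta/a<1$ and its stationary mean intensity is $ab/(a-\eta)=n^2$. The net profit condition thus holds with safety loading $\gamma-1$.

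Until Theorem~\ref{THM:main}, we divide intensities and amounts of money by $n^2$. We keep the letters $X,Z,K,S,B$ for the rescaled quantities and set
\[
\Lambda^n_t=\lambda_t/n^2,\qquad L^n_t=S_t-\gamma t,\qquad v_n(x,y)=n^{-2}v(n^2x,n^2y).
\]
We define $\vB_n$ in the same way. Then $X=x-L^n-Z+K$ and $x\le \vB_n\le v_n\le x+\gamma/\rho$. The process $\Lambda^n$ drifts at rate $1-a\Lambda^n$ and jumps by $\sigma/n$ at rate $n^2\Lambda^n$. It has no downward jumps. The letter $C$ denotes constants independent of $n$, which may change from line to line.

\section{Theoretical analysis}\label{SEC:analysis}

\subsection{The rescaled intensity}

Let $\Lambda$ be the Cox--Ingersoll--Ross process and $L$ the associated net loss:
\[
d\Lambda_t=(1-\Lambda_t)\,dt+\sigma\sqrt{\Lambda_t}\,dW_t,\qquad L_t=\int_0^t(\Lambda_s-\gamma)\,ds .
\]
We write $\Pb_y$ for its law from $y$. The next lemma is the exponential-kernel case of the limit in \cite{JR}, with a general initial condition.

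\begin{Lemma}[Diffusion limit]\label{LEM:limit}
Suppose that $\Lambda^n_0\to y\ge0$. Then $(\Lambda^n,L^n)$ converges in law, locally uniformly, to $(\Lambda,L)$ under $\Pb_y$, and $L^n_t-\int_0^t(\Lambda^n_s-\gamma)ds\to0$ locally uniformly in probability. For fixed $t$, the variables $S_t$ are uniformly integrable. The largest rescaled claim $m_n$ on any fixed bounded time interval tends to zero in $L^1$.
\end{Lemma}

\begin{proof}
We have $d\Lambda^n=(1-\Lambda^n)dt+dM^n$, where the martingale $M^n$ has jumps $\sigma/n$ and bracket $\sigma^2\int\Lambda^n dt$. The drift and bracket have the same form as those of $\Lambda$, the jumps vanish, and the limiting martingale problem is well posed. Hence $\Lambda^n$ converges by the diffusion approximation theorem \cite[Theorem 7.4.1]{EK}. Moreover $n^{-2}N_t-\int_0^t\Lambda^n_sds=M^n_t/(\sigma n)\to0$, and the functional law of large numbers gives the assertions on $L^n$. The non-negative variables $S_t$ converge in law, and their means $\int_0^t(1+(\Lambda^n_0-1)e^{-s})ds$ converge to the mean of the limit. They are therefore uniformly integrable. Finally, $m_n\le S_t$ and the limit of $S$ is continuous.
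\end{proof}

We use the following standard properties of $\Lambda$. Its law is continuous and stochastically increasing in the starting point, and $\Lambda_t>0$ almost surely for each $t>0$. Exit times from compact subintervals of $(0,\infty)$ are almost surely continuous functionals of the path. The law $\Pb_y$ charges every uniform neighbourhood of a continuous path on $[0,t]$ that starts at $y$ and is positive on $(0,t]$; we call this the support property. Finally, for $u\le1$ and $h>0$,
\begin{equation}\label{EQ:moment}
\E\sup_{s\le t\le s+u}|\Lambda_t-\Lambda_s|^4\le Cu^2,\qquad
\Pb\Big(\sup_{s\le t\le s+u}|\Lambda^n_t-\Lambda^n_s|\ge h\Big)\le \frac{Cu^2}{h^4}+o(1).
\end{equation}
Here $C$ is uniform when $s$ and the starting point are bounded. The second bound follows from the first by Lemma~\ref{LEM:limit}, and its error is uniform over bounded starting points.

We also use the branching property of Hawkes processes \cite{HO}. The intensity started at $y+h$ has the law of $\Lambda^n+\Xi$, where $\Lambda^n$ starts at $y$ and $\Xi$ is independent of it. The process $\Xi$ starts at $h$, drifts at rate $-a\Xi$, and jumps by $\sigma/n$ at rate $n^2\Xi$. In particular, $\E[\Xi_t]=he^{-t}$.

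A Borel barrier could in principle read information about the past from the fine digits of the intensity. The following lemma excludes this.

\begin{Lemma}[Loss of memory]\label{LEM:memory}
Fix $u,r>0$ and a compact set $Q\subset(0,\infty)$. Uniformly over starting points $z,z'\in Q$ with $|z-z'|\le r$, the two laws of $\Lambda^n_u$ are within $Cr/u+o(1)$ in total variation. The constant $C$ depends only on $\sigma$.
\end{Lemma}

\begin{proof}
i) Couple the two processes up to time $u/2$ so that their difference is $\Xi$, with $\Xi_0=h\le r$. Applying the generator to exponentials gives $\E[e^{-n^3\Xi_t}]=e^{-hn\psi(t)/\sigma}$, where $\psi(0)=\sigma n^2$ and
\[
\psi'=-\psi-\sigma n(\psi-1+e^{-\psi})\le-\tfrac13\sigma n\min(\psi,\psi^2).
\]
For large $n$ we get $\psi(u/4)\le1$, and then $\psi(u/2)\le12/(\sigma nu)$. Hence $\Pb(\Xi_{u/2}>n^{-3})\le Cr/u$.

ii) Since $\Lambda_{u/2}>0$ almost surely, it remains to merge processes started at $z_n\to z>0$ and at $z_n+h_n$, where $0\le h_n\le n^{-3}$. Let $\tau,\tau'$ be their first claim times and put
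\[
\Theta=\sigma n(e^{a\tau}-1),\qquad \Theta'=\sigma n(e^{a\tau'}-1)+n^2h_n .
\]
Between its first two claims, the first process equals $1/a+e^{-at}(z_n-1/a+\sigma/n+\Theta/n^2)$. The second is given by the same formula with $\Theta'$ in place of $\Theta$. The densities of $\Theta$ and $\Theta'$ both converge pointwise to the exponential density with mean $\sigma^2/z$. By Scheffé's lemma, they can be coupled to agree with probability tending to one. When they agree, $0\le\tau-\tau'\le h_n/\sigma^2$, so the second process has a claim in $(\tau',\tau]$ with probability $O(1/n)$. Otherwise the processes meet at $\tau$, and $\tau\to0$ in probability.
\end{proof}

\subsection{Regularity and dynamic programming}

\begin{Lemma}[Uniform Lipschitz bounds]\label{LEM:lip}
For $x,h\ge0$ and $y\ge1/a$,
\[
h\le v_n(x+h,y)-v_n(x,y)\le\delta h,\qquad 0\le v_n(x,y)-v_n(x,y+h)\le\delta h .
\]
\end{Lemma}

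\begin{proof}
The first pair of inequalities follows by paying or injecting $h$ at time zero. For the second, use the branching property. A firm started at $y$ can simulate the claims of $\Xi$, pay their amounts as dividends, and copy any strategy from $y+h$. Conversely, a firm started at $y+h$ can attribute each claim to $\Xi$ with probability $\Xi_{t^-}/(\Lambda^n_{t^-}+\Xi_{t^-})$. It covers these claims by injections and copies any strategy from $y$. The expected extra cost is at most $\delta\int_0^\infty\E[\Xi_t]dt=\delta h$.
\end{proof}

We use the dynamic programming principle (see \cite[Section 3.2]{ACL}) in its two usual halves. First, the continuation of a strategy after a stopping time $\tau<T$ is conditionally worth at most $v_n(X_\tau,\Lambda^n_\tau)$. The continuation of a barrier strategy is again a barrier strategy, so in that case the bound holds with $\vB_n$. Second, one can switch at $\tau$ to a continuation whose value is arbitrarily close to $v_n(X_\tau,\Lambda^n_\tau)$. To do so, copy a nearly optimal strategy for a nearby point of a countable grid, as in the preceding proof.

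By Lemma~\ref{LEM:lip}, every subsequence has a further subsequence along which $v_n$ converges locally uniformly to a function $V$ on $[0,\infty)^2$. Here $v_n$ is extended to $y<1/a$ by its value at $1/a$. \emph{We work along such a subsequence until Theorem~\ref{THM:main}.} The limit satisfies the bounds of Lemma~\ref{LEM:lip}. We set $g=V(0,\cdot)$.

A sequence of strategies $\alpha_n$ from states $(x_n,y_n)\to(x,y)$ is \emph{asymptotically optimal} if $v_n(x_n,y_n)-J_{\alpha_n}(x_n,y_n)\to0$.

\begin{Lemma}[No premature closure]\label{LEM:closure}
Along an asymptotically optimal sequence, $\E[v_n(X_{T^-},\Lambda^n_T)\Ind{T\le t}]\to0$ for every $t$.
\end{Lemma}

\begin{proof}
On $\{T\le t\}$, cover the claim at $T$, if there is one, and continue nearly optimally instead of closing. Up to an arbitrarily small error, this gains at least $e^{-\rho t}\E[v_n(X_{T^-},\Lambda^n_T)\Ind{T\le t}]-\delta\E[m_n]$.
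\end{proof}

\subsection{The value at zero capital}

Set $\Gc\varphi=\frac12\sigma^2y\varphi''+(1-y)\varphi'-\rho\varphi$. For $s>0$, let $k(\cdot,s)$ solve $\Gc k=0$ with $k(s,s)=0$ and $\partial_yk(s,s)=-2/(\sigma^2s)$. The maximum principle gives $k(y,s)>0$ for $0<y<s$. For $y,z>\gamma$, define
\[
G_z(y)=\delta\int_y^{z\vee y}k(y,s)(s-\gamma)\,ds .
\]
Then $\Gc G_z=\delta(y-\gamma)$ for $y<z$, and $G_z=G_z'=0$ for $y\ge z$. The map $z\mapsto G_z(y)$ is continuous and strictly increasing on $[y,\infty)$. It is also unbounded. Indeed, solving the equation for $G_z'$ by an integrating factor and using $G_z\ge0$ gives
\[
-G_z'(s)\ge\delta(1-\gamma/y)\big(1-e^{-2(z-s)/\sigma^2}\big),\qquad y\le s\le z .
\]

\begin{Lemma}[Upper envelope]\label{LEM:upper}
Let $\gamma<y_1<z$ and $\beta<G_z(y_1)$. Let $w_n$ stand for either $v_n$ or $\vB_n$. Suppose that, for large $n$, we have $w_n(x,y_1)\le\beta+\delta x$ for all $x\ge0$. Then, for large $n$,
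\[
w_n(x,y)\le G_z(y)+\delta x+Cn^{-2},\qquad x\ge0,\ y\ge y_1 .
\]
\end{Lemma}

\begin{proof}
Choose a continuous function $f$ on $[y_1,\infty)$ that vanishes on $[z,\infty)$, satisfies $0\le f(s)<\delta(s-\gamma)$, and is such that
\[
\varphi(y):=\int_y^\infty k(y,s)f(s)\,ds
\]
has $\varphi(y_1)\ge\beta$. Then $\varphi\in C^2$, $0\le\varphi\le G_z$ and $\Gc\varphi=f$. The discounted generator of $\Lambda^n$ satisfies
\[
\Gc_n\varphi(y)=(1-ay)\varphi'(y)+n^2y\big(\varphi(y+\sigma/n)-\varphi(y)\big)-\rho\varphi(y)\longrightarrow f(y)
\]
uniformly on $[y_1,\infty)$. Since $\sup_{y\ge y_1}(f(y)+\delta\gamma)/(\delta y)<1$, there is $M$ such that, for large $n$,
\begin{equation}\label{EQ:super}
\Gc_n\varphi(y)+\delta\gamma-\delta y\,\E[Y_1\wedge M]\le0,\qquad y\ge y_1 .
\end{equation}

Take a strategy of the relevant class from $(x,y)$. Let $H$ be the hitting time of $y_1$, put $\tau=t\wedge H\wedge T$, and set $\tilde S_s=n^{-2}\sum_{j\le N_s}(Y_j\wedge M)$. Integration by parts gives
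\[
\int_{[0,\tau]\cap[0,T)}e^{-\rho s}(dZ_s-\delta\,dK_s)+\delta e^{-\rho\tau}X_\tau\Ind{\tau<T}
\le\delta x+\frac{\delta M}{n^2}+\delta\int_{[0,\tau]}e^{-\rho s}(\gamma\,ds-d\tilde S_s).
\]
The term $\delta M/n^2$ accounts for the jump of $\tilde S$ at $T$, which the firm does not pay. On $\{\tau<T\}$, the continuation is worth at most $\varphi(\Lambda^n_\tau)+\delta X_\tau$ if $\tau=H$, and at most $\gamma/\rho+\delta X_\tau$ if $\tau=t$. Dynkin's formula and \eqref{EQ:super} therefore yield
\[
J_\alpha(x,y)\le\varphi(y)+\delta x+\delta Mn^{-2}+e^{-\rho t}\gamma/\rho .
\]
Let $t\to\infty$.
\end{proof}

\begin{Lemma}[Passive strategy]\label{LEM:passive}
Let $x\ge0$ and $0<z_-<y<z_+$. Let $\tau$ be the exit time of $\Lambda$ from $(z_-,z_+)$, and put $\bar K_t=\sup_{s\le t}(L_s-x)^+$. Then
\[
V(x,y)\ge\E_y\Big[-\delta\int_0^\tau e^{-\rho t}d\bar K_t+e^{-\rho\tau}\big(x-L_\tau+\bar K_\tau+g(\Lambda_\tau)\big)\Big].
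\]
\end{Lemma}

\begin{proof}
In the $n$-th portfolio, pay no dividends and cover all deficits until the earlier of the exit time and a fixed time $t$. Then continue nearly optimally, and use $v_n(x',y')\ge x'+v_n(0,y')$. The injections are at most $S_t$, so Lemma~\ref{LEM:limit} allows passage to the limit. Finally let $t\to\infty$, using $\E_y[\tau]<\infty$.
\end{proof}

\begin{Proposition}[Abandonment threshold]\label{PROP:threshold}
There are $\gamma<y_1<y^*<\infty$ such that $g=G_{y^*}$ on $[y_1,\infty)$. In particular, $g>0$ on $[0,y^*)$, $g=0$ on $[y^*,\infty)$, and
\begin{equation}\label{EQ:quadratic}
g(y^*-h)\sim\frac{\delta(y^*-\gamma)}{\sigma^2y^*}\,h^2\qquad\text{as }h\downarrow0 .
\end{equation}
\end{Proposition}

\begin{proof}
We apply Lemma~\ref{LEM:passive} with $x=0$. The interval $(\gamma/4,3\gamma/4)$ gives $g(\gamma/2)>0$. Next, start from $\gamma$ and use $(\gamma/2,\gamma+h)$. The expected injections are at most $h\E[\tau]=O(h^2)$. The discounted probability of the lower exit is $k(\gamma,\gamma+h)/k(\gamma/2,\gamma+h)$, which is of exact order $h$. Hence $g(\gamma)>0$, and by continuity $g(y_1)>0$ for some $y_1>\gamma$.

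Define $y^*>y_1$ by $G_{y^*}(y_1)=g(y_1)$. Up to the exit from $(y_1,y^*)$ we have $\bar K=L$. Lemma~\ref{LEM:passive} and Dynkin's formula thus give $g\ge G_{y^*}$. For any $z>y^*$, Lemma~\ref{LEM:lip} shows that the hypothesis of Lemma~\ref{LEM:upper} holds for $v_n$, with any $\beta\in(g(y_1),G_z(y_1))$. Hence $g\le G_z$, and we let $z\downarrow y^*$. Finally, \eqref{EQ:quadratic} is the Taylor expansion of $G_{y^*}$ at $y^*$.
\end{proof}

From now on, fix levels $y_2,y_3$ with $y_1<y_2<y_3<y^*$.

\subsection{The marginal value of cash}

The next result shows that a small reserve is worth strictly more inside the firm than outside it. This remains true slightly beyond $y^*$, where shareholders no longer finance the firm.

\begin{Proposition}[Value of retained earnings]\label{PROP:cash}
There are $y_0\in(0,\gamma)$ and $x_0,\varepsilon,\zeta>0$ such that
\[
V(x',y)-V(x,y)\ge(1+\varepsilon)(x'-x)
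\]
whenever $0\le x\le x'\le x_0$ and $y_0\le y\le y^*+\zeta x'$.
\end{Proposition}

\begin{proof}
i) \textbf{A linear gain at $y^*$.} Fix $\theta\in(0,\delta-1)$ and apply Lemma~\ref{LEM:passive} at $(x,y^*)$ with the interval $(y^*-h,y^*+\theta h)$. As $h\downarrow0$, Brownian scaling gives
\[
\E[\tau]\sim\frac{\theta h^2}{\sigma^2y^*},\qquad \E[\tau^2]=O(h^4),\qquad
\E\big[e^{-\rho\tau}\Ind{\Lambda_\tau=y^*-h}\big]\to\frac{\theta}{1+\theta}.
\]
We have $0\le L_\tau\le(y^*-\gamma+\theta h)\tau$ and $\bar K_\tau=(L_\tau-x)^+\le L_\tau^2/x$. Also $e^{-\rho\tau}(x-L_\tau)^+\ge x-L_\tau-\rho\tau x$. Together with \eqref{EQ:quadratic}, this yields
\[
V(x,y^*)-x\ge h^2\Big[\frac{\theta(y^*-\gamma)}{\sigma^2y^*}\Big(\frac{\delta}{1+\theta}-1\Big)+o(1)-\frac{Ch^2}{x}-Cx\Big].
\]
Take $h^2$ to be a small fixed multiple of $x$. We obtain $\varepsilon_0>0$ such that $V(x,y^*)-x\ge2\varepsilon_0x$ for small $x$. Put $\zeta=\varepsilon_0/(2\delta)$. By Lemma~\ref{LEM:lip}, for small $x$,
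\begin{equation}\label{EQ:gain}
V(x,y)-x\ge\max\big(g(y),\varepsilon_0x\big),\qquad y\le y^*+2\zeta x .
\end{equation}

ii) \textbf{Injections have probability bounded below.} We find $p>0$ with the following property. For every $\bar t>0$ there are $x_0>0$ and $y_0\in(0,\gamma)$ such that, if $0<x\le x_0$ and $y_0\le y\le y^*+2\zeta x$, then some $t\le\bar t$ satisfies
\begin{equation}\label{EQ:inject}
\liminf_n\Pb(T>t,\ K_t\ge x/2)\ge p
\end{equation}
along every asymptotically optimal sequence from $(x,y)$.

Suppose first that $y\ge y_2$. Put $t=2x/(y_1-\gamma)$, with $x$ so small that $t\le\bar t$ and $\delta e^{-\rho t}\ge1$. Let $\Gamma$ be the reward collected up to $t$, plus $e^{-\rho t}v_n(X_t,\Lambda^n_t)\Ind{T>t}$. On $\{T>t\}$,
\[
\Gamma\le Z_t-\delta e^{-\rho t}K_t+e^{-\rho t}\big(\delta X_t+v_n(0,\Lambda^n_t)\big)\le\delta(x-L^n_t)^++v_n(0,\Lambda^n_t).
\]
On $\{T\le t\}$, we have $\Gamma\le Z_{T^-}-K_{T^-}\le x-L^n_{T^-}$. In both cases,
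\[
\Gamma\le x+v_n(0,\Lambda^n_t)\Ind{T>t}+\Big[\delta(x-L^n_t)^++\sup_{s\le t}(-L^n_s)\Big].
\]
The bracket is at most $Cx$. Its limit vanishes if $\Lambda>y_1$ on $[0,t]$, since then $L$ is increasing and $L_t\ge2x$. By \eqref{EQ:moment}, this event has probability at least $1-Cx^2$. As $J_{\alpha_n}\le\E[\Gamma]$, the Cauchy--Schwarz inequality gives
\[
V(x,y)-x\le Cx^3+\big(\liminf_n\Pb(T>t)\big)^{1/2}\,\E_y[g(\Lambda_t)^2]^{1/2}.
\]
By Proposition~\ref{PROP:threshold}, $g(z)$ is bounded above and below by positive multiples of $((y^*-z)^+)^2$. Hence \eqref{EQ:moment} gives $\E_y[g(\Lambda_t)^2]^{1/2}\le C(g(y)+x)$. Comparison with \eqref{EQ:gain} shows that $\liminf_n\Pb(T>t)\ge p_1$ for small $x$, where $p_1>0$ does not depend on $x,y,\bar t$. Since $K_t\ge L^n_t-x$ on $\{T>t\}$, we obtain \eqref{EQ:inject} with $p_1/2$ in place of $p$.

Now suppose that $y\le y_2$. Under $\Pb_\gamma$, the variable $t^{-3/2}L_t$ converges as $t\downarrow0$ to a non-degenerate centred Gaussian. Fix $t\le\bar t$ such that
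\[
\Pb_\gamma(L_t>0)>\tfrac13,\qquad \Pb_{y_2}\Big(\sup_{s\le t}\Lambda_s\ge y_3\Big)<\tfrac1{12}.
\]
By continuity and monotonicity in the starting point, there are $x_0>0$ and $y_0<\gamma$ with
\[
\Pb_y\Big(L_t>2x_0,\ \sup_{s\le t}\Lambda_s<y_3\Big)>\tfrac14,\qquad y_0\le y\le y_2 .
\]
Since $g(y_3)>0$, Lemma~\ref{LEM:closure} shows that closure by time $t$ has vanishing probability on the corresponding event for $\Lambda^n$. Thus \eqref{EQ:inject} holds in both cases with $p=\min(p_1/2,1/4)$.

iii) \textbf{Replacing injections by cash.} Choose $\bar t$ so small that $1+2\varepsilon:=e^{-\rho\bar t}(1+(\delta-1)p)>1$. Take $(x,y)$ and $t$ as in ii), and let $0<h\le x/2$. Starting from $x+h$, copy an asymptotically optimal strategy for $x$, and use the extra cash in place of its first $h$ units of injections. At $t\wedge T$, pay out what remains of this cash after any claim at $T$. The gain is at least
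\[
e^{-\rho\bar t}h\big(1+(\delta-1)\Pb(T>t,\ K_t\ge x/2)\big)-\E[m_n].
\]
Hence $V(x+h,y)-V(x,y)\ge(1+2\varepsilon)h$.

Finally, let $x,x',y$ be as in the statement. The Lipschitz function $V(\cdot,y)$ has derivative at least $1$ almost everywhere, and at least $1+2\varepsilon$ almost everywhere on $[x'/2,x']$. The latter interval contains at least half of $[x,x']$.
\end{proof}

\section{The failure of barrier strategies}\label{SEC:failure}

\subsection{A uniform loss}

Just above $y^*$, a good strategy must keep a moderate reserve and liquidate a very small one. We show that a barrier which does the first cannot do the second.

\begin{Proposition}[Uniform loss]\label{PROP:gap}
For every $R>0$,
\[
\liminf_n\ \inf\big\{v_n(x,y)-\vB_n(x,y):\ 0\le x\le R,\ 1/a\le y\le y_1\big\}>0 .
\]
\end{Proposition}

\begin{proof}
Suppose not. Along a further subsequence, there are asymptotically optimal barrier strategies $\alpha_n$, with barriers $B_n$, from states $(x_n,y_n)\to(x,y)$ with $y\le y_1$. We write ``w.h.p.'' for ``outside an event whose probability tends to zero''. Fix $t_0\in(0,1]$ such that $\gamma t_0\le x_0$ and $e^{-\rho t_0}(1+\varepsilon)>1$.

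\medskip\noindent i) \textbf{Earnings are retained.} Fix $s_0\ge0$. For $t\ge s_0$, put
\[
U_t=L^n_{s_0}-L^n_t,\qquad D_t=\sup_{s_0\le s\le t}(U_s-X_s)^+,
\]
and let $D=0$ before $s_0$. Define
\[
\tau=(s_0+t_0)\wedge\inf\{t\ge s_0:\Lambda^n_t\notin(y_0,y^*+\zeta U_t^+)\},\qquad \tau'=\tau\wedge T .
\]
We claim that $\E[D_{\tau'}]\to0$.

The increments of $U-X$ are those of $Z-K$, so $Z-D$ is non-decreasing. Consider the strategy that uses $(Z-D,K)$ on $[0,\tau']$ and then continues nearly optimally. It gives up dividends worth at most $e^{-\rho s_0}D_{\tau'}$, and may pay an extra injection of at most $m_n$ at $T$. Asymptotic optimality therefore gives
\begin{equation}\label{EQ:withhold}
\E\Big[e^{-\rho\tau'}\big(v_n(X_{\tau'}+D_{\tau'},\Lambda^n_{\tau'})-v_n(X_{\tau'},\Lambda^n_{\tau'})\big)-e^{-\rho s_0}D_{\tau'}\Big]\le o(1).
\end{equation}
On $\{D_{\tau'}>0\}$ we have $\tau'>s_0$, and (B1) gives
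\[
U_{\tau'}^+\le X_{\tau'}+D_{\tau'}=\sup_{s_0\le s\le\tau'}(U_s+X_{\tau'}-X_s)\le\gamma t_0\le x_0 .
\]
Allowing for a jump at $\tau'$, we also have $y_0\le\Lambda^n_{\tau'}\le y^*+\zeta U^+_{\tau'}+\zeta m_n+\sigma/n$. By Proposition~\ref{PROP:cash} and Lemma~\ref{LEM:lip}, the difference of values in \eqref{EQ:withhold} is at least $(1+\varepsilon)D_{\tau'}-Cm_n-o(1)$. The claim follows from the choice of $t_0$.

\medskip\noindent ii) \textbf{A reserve can be carried beyond $y^*$ at any prescribed time.} Put $\xi=(\gamma-y_0)t_0/32$. Choose $\ell>0$ with $3\ell\le2\zeta\xi$ and $y^*-2\ell>\gamma$, and set
\[
O_j=\big(y^*-j\ell,\ y^*+(j+1)\ell\big),\qquad j=0,1,2 .
\]
Fix $s\ge1$, $z\in\overline{O_1}$ and $0<r<\ell/2$. Apply i) with $s_0=s-t_0/2$, and take $s_1\in(s_0,s)$ close to $s$. Let $A_n(s,z,r)$ be the event on which
\begin{gather*}
\Lambda^n<y_2\ \text{ on }[0,s_1],\qquad y_0<\Lambda^n<y^*+3\ell\ \text{ on }[s_0,s],\\
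U>4\xi\ \text{ on }[s_1,s],\qquad |\Lambda^n_s-z|<r .
\end{gather*}
Consider the piecewise linear intensity path that starts at $y$, equals $(y_0+\gamma)/2$ on $[s_0,s_1]$, and ends at $z$. Along it, $U$ is close to $8\xi$ on $[s_1,s]$ when $s-s_1$ is small, so all four conditions hold strictly. The support property and Lemma~\ref{LEM:limit} give $\liminf_n\Pb(A_n(s,z,r))>0$.

Let $u\ge0$ satisfy $4u<t_0$ and $2u(y^*+3\ell)<\xi$. We claim that, w.h.p.,
\begin{equation}\label{EQ:carry}
A_n(s,z,r)\cap\{\Lambda^n\in O_2\text{ on }[s,s+2u]\}\ \subset\ \{T>s+2u,\ X>\xi\text{ on }[s,s+2u]\}.
\end{equation}
Indeed, on the event on the left we have w.h.p.\ $U>2\xi$ on $[s_1,s+2u]$, and hence $\tau\ge s+2u$. Since $g(y_2)>0$, Lemma~\ref{LEM:closure} gives $T>s_1$ w.h.p. By i), $X\ge U-D>\xi$ on $[s_1,(s+2u)\wedge T]$ w.h.p. Lemma~\ref{LEM:closure} then excludes $T\le s+2u$, because $v_n(X_{T^-},\cdot)\ge X_{T^-}$.

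\medskip\noindent iii) \textbf{The barrier is high on $O_0$, whatever the past.} We claim that, for every $s_*>2$, w.h.p.
\begin{equation}\label{EQ:high}
B_n(t,\Lambda^n_t)\ge\xi\quad\text{for all }t\in[2,s_*]\text{ such that }\Lambda^n_t\in O_0 .
\end{equation}
Fix $s\in[1,s_*]$ and a small $u>0$. Let $F_n$ be the event that $B_n(t,\Lambda^n_t)<\xi$ for some $t\in[s+u,s+2u]$. Let $\pi_n(z)$ be its probability when the intensity starts from $z$ at time $s$. Take $z\in\overline{O_1}$ and write $A_n=A_n(s,z,u^3)$. Since $X_t\le B_n(t,\Lambda^n_t)$, the Markov property, \eqref{EQ:carry} and \eqref{EQ:moment} give
\[
\E[\pi_n(\Lambda^n_s)\mathbf 1_{A_n}]=\Pb(A_n\cap F_n)\le Cu^2\,\Pb(A_n)+o(1),
\]
where $C$ does not depend on $u,s,z$. As $\Pb(A_n)$ stays away from zero, $\pi_n\le Cu^2+o(1)$ at some point within $u^3$ of $z$.

The event $F_n$ depends only on the intensity from time $s+u$ onwards. Lemma~\ref{LEM:memory} therefore extends this bound, with a larger $C$, to all points within $u^3$ of $z$. A finite covering gives $\limsup_n\sup_{O_1}\pi_n\le Cu^2$.

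If $\Lambda^n_s\notin O_1$, the intensity must move by at least $\ell$ to enter $O_0$. By \eqref{EQ:moment}, the condition in \eqref{EQ:high} thus fails somewhere in $[s+u,s+2u]$ with probability at most $Cu^2+o(1)$. Cover $[2,s_*]$ by $O(1/u)$ such windows, let $n\to\infty$, and then let $u\downarrow0$. This proves \eqref{EQ:high}.

\medskip\noindent iv) \textbf{The reserve runs down.} Let $O=(y^*+\ell/4,y^*+3\ell/4)$. Choose $\xi'>0$ so small that $t_1:=\xi'/(y^*-\gamma)$ satisfies $t_1\le1$ and $\xi'+\gamma t_1<\xi$. By \eqref{EQ:moment}, we may also assume that, for large $n$ and from any point of $O$,
\begin{equation}\label{EQ:exit}
\Pb(\Lambda^n\text{ leaves }O_0\text{ within time }t_1)\le\frac1{4\delta}.
\end{equation}
Put $s_2=2+(x+2\gamma+1)/(y^*-\gamma)$ and $\vartheta=\inf\{t\ge2:X_t\le\xi'\}$. We use \eqref{EQ:high} with $s_*=s_2+1$. By the support property, the event
\[
A_n(2,y^*+\ell/2,\ell/8)\cap\{\Lambda^n\in O\text{ on }[2,s_2]\}
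\]
has probability bounded away from zero. On this event the following hold w.h.p.
\begin{itemize}
\item By \eqref{EQ:carry} and (B1), $T>2$ and $\xi<X_2\le x_n+2\gamma$.
\item There is no injection on $(2,\vartheta)$, so $X_t\le X_2-(L^n_t-L^n_2)$ there. This forces $\vartheta\le s_2$.
\item By \eqref{EQ:high} and (B3), no dividend is paid at $\vartheta$. Hence $X_\vartheta\ge\xi'-m_n\ge\xi'/2$.
\item By Lemma~\ref{LEM:closure}, $T>\vartheta$.
\end{itemize}
Consequently the event
\[
E_n=\{\vartheta\le s_2,\ \vartheta<T,\ X_\vartheta\ge\xi'/2,\ \Lambda^n_\vartheta\in O\},
\]
which is known at time $\vartheta$, satisfies $\liminf_n\Pb(E_n)>0$.

\medskip\noindent v) \textbf{Liquidation is strictly better.} On $E_n$, let $\vartheta'$ be the earlier of $\vartheta+t_1$ and the next exit of $\Lambda^n$ from $O_0$. The continuation of $\alpha_n$ after $\vartheta$ is worth at most the conditional expectation of
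\[
\Gamma'=Z_{\vartheta'}-Z_\vartheta+v_n(X_{\vartheta'},\Lambda^n_{\vartheta'}).
\]
By (B1), $0\le\Gamma'\le\xi+\gamma/\rho$ and $X<\xi$ on $[\vartheta,\vartheta']$. By \eqref{EQ:high} and (B3), w.h.p.\ no dividend is paid on $(\vartheta,\vartheta')$. On that interval, $X$ is then the reflection at zero of $X_\vartheta-(L^n_t-L^n_\vartheta)$, and $\Lambda^n>y^*$. Lemma~\ref{LEM:limit} gives
\[
X_{\vartheta'^-}\le\xi'-(y^*-\gamma)(\vartheta'-\vartheta)+o(1)\le\xi'\Ind{\vartheta'<\vartheta+t_1}+o(1),
\]
with errors tending to zero in probability. Since $\Lambda^n_{\vartheta'}\ge y^*$, Lemma~\ref{LEM:lip} and (B1) give $\Gamma'\le\delta X_{\vartheta'^-}+v_n(0,y^*)$ w.h.p., and $v_n(0,y^*)\to0$. Using \eqref{EQ:exit} and the boundedness of $\Gamma'$, we obtain
\[
\E\big[e^{-\rho\vartheta}(X_\vartheta-\Gamma')\mathbf 1_{E_n}\big]\ge e^{-\rho s_2}\Big(\frac{\xi'}2-\frac{\xi'}4\Big)\Pb(E_n)-o(1).
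\]
Now modify $\alpha_n$ on $E_n$ by paying out $X_\vartheta$ at time $\vartheta$ and closing at the next claim. The gain stays away from zero, which contradicts asymptotic optimality.
\end{proof}

\subsection{From a fixed loss to an almost total loss}

We now return to the original units.

\begin{Theorem}[Failure of barrier strategies]\label{THM:main}
Fix a claim law with mean one and constants $\delta>1$, $\gamma>1$, $\rho>0$, $\sigma>0$. There are $\kappa,C>0$ such that, for all sufficiently large $n$, the portfolio \eqref{EQ:family} has the following properties.
\begin{itemize}
\item[i)] For every $y\in[b,\gamma n^2]$, we have $\vB(0,y)\le(1-\kappa)\,v(0,y)$.
\item[ii)] There is an interval $I_n\subset[\gamma n^2,Cn^2]$ of length $\kappa n^2$ such that
\[
v(0,y)\ge\kappa n^2\qquad\text{and}\qquad \vB(0,y)\le C,\qquad y\in I_n .
\]
\end{itemize}
\end{Theorem}

\begin{proof}
If the theorem were false, there would be indices $n_j\to\infty$ at which the conclusion fails with $\kappa=1/j$ and $C=j$. It therefore suffices to prove it along a subsequence on which $v_n$ converges, where the preceding results apply.

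Put $R=\gamma/(\rho(\delta-1))$. Proposition~\ref{PROP:gap} gives $\kappa_0\in(0,g(y_1))$ such that $\vB_n\le v_n-\kappa_0$ on $[0,R]\times[1/a,y_1]$ for large $n$. Since $v_n(0,\cdot)\le\gamma/\rho$ and $y_1>\gamma$, this proves i).

Set $\beta=g(y_1)-\kappa_0/2$. For $x\le R$ and large $n$,
\[
\vB_n(x,y_1)\le v_n(0,y_1)+\delta x-\kappa_0\le\beta+\delta x .
\]
For $x>R$ we have $\vB_n(x,y_1)\le x+\gamma/\rho\le\delta x$, so the same bound holds. Since $\beta<G_{y^*}(y_1)$, there is $z\in(y_1,y^*)$ with $\beta<G_z(y_1)$. Lemma~\ref{LEM:upper} then gives
\[
\vB_n(0,y)\le Cn^{-2},\qquad y\ge z .
\]
On the other hand, $z'=(z+y^*)/2$ satisfies $g(z')>0$. By monotonicity, $v_n(0,y)\ge g(z')/2$ for $y\le z'$ and large $n$. A subinterval of $[zn^2,z'n^2]$ satisfies ii).
\end{proof}

\begin{Corollary}[Sharpness of the elementary guarantee]
In the setting of Theorem~\ref{THM:main}, there is a constant $C'$ such that, for large $n$ and all $y\in I_n$,
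\[
\frac{\rho}{\rho+y}\le\frac{\vB(0,y)}{v(0,y)}\le C'\frac{\rho}{\rho+y}.
\]
This ratio is of exact order $(1-\eta/a)^2$. In particular, for every claim law with finite mean and every $\delta>1$, the infimum of $\vB/v$ over initial states and subcritical portfolios satisfying the net profit condition is zero.
\end{Corollary}

\begin{proof}
Combine Proposition~\ref{PROP:trivial} with Theorem~\ref{THM:main}. On $I_n$, both $\rho/(\rho+y)$ and $(1-\eta/a)^2=(\sigma n+1)^{-2}$ are of exact order $n^{-2}$.
\end{proof}

\begin{Remark}[The critical intensities are not rare]
The intensities in $I_n$ are within a constant factor of the stationary mean. By Lemma~\ref{LEM:limit} and the support property, a portfolio started at $\lambda_0=b$ has $\lambda_1\in I_n$ with probability bounded away from zero.
\end{Remark}

\begin{Remark}[Scope]
The constants come from a compactness argument and depend on the fixed parameters. The theorem does not contradict the experiments of \cite{ACL}, whose benchmark has branching ratio $0.2$. It shows that no choice of network or training method can give the continuous-time barrier class a constant-factor guarantee over all subcritical portfolios and initial states. At the baseline state $(0,b)$ we prove only a fixed relative loss, and we do not know whether the ratio there can be arbitrarily small.
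\end{Remark}

\end{document}
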